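\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.1in,right=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\pt}{\partial_t}
\newcommand{\px}{\partial_x}
\DeclareMathOperator{\TV}{Tot.Var.}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Boundary observability and unique continuation for small BV entropy solutions of strictly hyperbolic systems of conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

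\begin{document}
\maketitle

\begin{abstract}
We study entropy solutions of small amplitude and small total variation to $n\times n$ strictly hyperbolic systems in one space dimension, with genuinely nonlinear or linearly degenerate fields and a strictly convex entropy. Shocks prevent one from solving such systems backward or sidewise. We show that an entropy solution can nevertheless be compared with a small Lipschitz solution in both of these directions. For non-zero speeds and traces of small variation, this gives two-sided boundary observability in the optimal time. It also gives one-sided observability under three rank conditions, one of which is not needed for classical solutions. We prove a Holmgren-type theorem across uniformly non-characteristic curves. For the Cauchy problem, we show that a non-constant solution cannot approach a constant in $L^\infty$ faster than $1/t$, and that a solution which is not Lipschitz at some positive time is never Lipschitz again.
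\end{abstract}

\section{Introduction}
This paper concerns the $n\times n$ system of conservation laws
\begin{equation}\label{eq}
\pt u+\px f(u)=0,
\end{equation}
where $f$ is smooth near the origin of $\R^n$. A system $\pt H(u)+\px G(u)=0$ with $DH$ invertible takes this form when $H(u)$ is chosen as the unknown. We ask how much of an entropy solution can be recovered from its values on a boundary, or at a later time.

\subsection{Preliminary assumptions and definitions}
The following hypotheses are made near the origin.

\textbf{(H1)} $Df(u)$ has real eigenvalues $\la_1(u)<\dots<\la_n(u)$, with left and right eigenvectors satisfying $l_i\cdot r_j=\delta_{ij}$.

\textbf{(H2)} Each field is either genuinely nonlinear (GN), with $D\la_i\cdot r_i\equiv1$, or linearly degenerate (LD), with $D\la_i\cdot r_i\equiv0$.

\textbf{(H3)} There is a smooth entropy $\eta$ with $D^2\eta>0$, and an entropy flux $q$, so that $Dq=D\eta\,Df$.

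For problems on an interval we add:

\textbf{(H4)} $\la_i(0)<0$ for $i\le m$ and $\la_i(0)>0$ for $i>m$.

\begin{definition}
Let $I$ be an open interval. We call $u$ a \emph{$\delta$-solution} on $(0,T)\times I$ if
\begin{enumerate}
\item[(1)] $t\mapsto u(t)$ is continuous from $[0,T]$ into $L^1_{\rm loc}(I)$, and $\|u(t)\|_{L^\infty}+\TV u(t)\le\delta$ for every $t$;
\item[(2)] $u$ satisfies \eqref{eq} and $\pt\eta(u)+\px q(u)\le0$ in the sense of distributions.
\end{enumerate}
If $I=(0,L)$ and the inner traces $u(\cdot,0+)$, $u(\cdot,L-)$ also have essential variation at most $\delta$, we call $u$ a \emph{$\delta$-solution up to the boundary}.
\end{definition}

Front tracking produces such solutions from small initial and boundary data \cite{B,LY1}, but we do not assume that $u$ was obtained in any particular way.

\subsection{Previous studies and main results}
For small $C^1$ solutions, exact boundary controllability and observability both follow by exchanging the roles of $t$ and $x$; see Li \cite{Li}. Li and Yu extended this method to entropy solutions, first when all fields of one sign are LD \cite{LY1}, and then when all fields are LD \cite{LY2}. In the latter case a forward solution is also a backward, leftward and rightward solution, and they obtained exact controllability in the classical times.

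A shock destroys this symmetry, and controllability then depends on the system. It holds in suitable forms for Temple systems \cite{AC} and for the Euler equations \cite{G1,G2}, but Bressan and Coclite \cite{BCo} found $2\times2$ systems whose shocks no control of small variation can remove. Zhuo, Liu and Huang \cite{ZLH} recently characterized controllability to constants. They also showed that, for non-zero speeds, exact transfer between arbitrary small BV states is possible only if all fields are LD.

We treat the other half of the classical theory, observability, together with the uniqueness questions behind it. Two solutions with shocks can merge in finite time, already for a scalar law (see \cite{CP}). The natural question is therefore whether a solution with shocks can be distinguished from a Lipschitz one. The weak--strong uniqueness theorem of Dafermos and DiPerna \cite[Chapter 5]{D}, \cite{DP} answers it only forward in time. For a convex scalar law the backward statement follows from the theory of characteristics \cite{D77}. For systems, waves of one family can be cancelled by waves created in interactions of the others, and we know of no earlier general result even when the Lipschitz solution is constant.

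\begin{theorem}[Two-sided observation]\label{T1}
Assume (H1)--(H4) and
\begin{equation}\label{time2}
T>L\max_i\frac1{|\la_i(0)|}.
\end{equation}
There are $\delta,C>0$ with the following property. Let $u$ be a $\delta$-solution up to the boundary on $(0,T)\times(0,L)$, and let $v$ be a Lipschitz solution there with $|v|+|\px v|\le\delta$. Set $w=u-v$ and
\[
\omega=\|w(\cdot,0+)\|_{L^\infty(0,T)}+\|w(\cdot,L-)\|_{L^\infty(0,T)}.
\]
Then
\begin{equation}\label{obs}
t\,\|w(t)\|_{L^\infty(0,L)}+\|w(t)\|^2_{L^2(0,L)}\le C\omega,\qquad 0\le t\le T.
\end{equation}
In particular, $u=v$ if their traces agree.
\end{theorem}

If $u$ and $v$ satisfy the same boundary conditions, of the type considered in \cite{LY2}, only the outgoing components need to be observed, since they determine the traces.

Let $E^-$ and $E^+$ be the spans of the $r_i(0)$ with $i\le m$ and $i>m$, respectively. A subscript GN or LD restricts the span to fields of that type.

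\begin{theorem}[One-sided observation, or fewer observed values]\label{T2}
Assume (H1)--(H4) with $1\le m<n$. Let $B$ be a vector-valued $C^1$ function such that $DB(0)$ is injective on each of the spaces
\begin{equation}\label{rank}
E^-,\qquad E^+,\qquad E^-_{\rm GN}\oplus E^+_{\rm LD}.
\end{equation}
If
\begin{equation}\label{time1}
T>L\Big(\frac1{|\la_m(0)|}+\frac1{\la_{m+1}(0)}\Big),
\end{equation}
then there are $\delta,C>0$ such that, for $u,v$ as in Theorem \ref{T1}, \eqref{obs} holds with
\[
\omega=\|w(\cdot,0+)\|_{L^\infty(0,T)}+\|B(u(\cdot,L-))-B(v(\cdot,L))\|_{L^\infty(0,T)}.
\]
\end{theorem}

When $B(u)=g(t)$ is the boundary condition at $x=L$ for both solutions, this is observation from $x=0$ alone. Adding measured quantities to $B$ gives two-sided observation with fewer values. The first two conditions in \eqref{rank} are the classical ones. The third follows from them if $E^+_{\rm LD}$ or $E^-_{\rm GN}$ is trivial, but it cannot be dropped in general (Section \ref{s:sharp}).

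\begin{theorem}[Unique continuation]\label{T3}
Assume (H1)--(H3). For every $c_0>0$ there are $\delta,C>0$ with the following property. Let $u$ be a $\delta$-solution on an open rectangle $\mathcal U$. Let $v$ be a Lipschitz solution on $\mathcal U$ with $|v|\le\delta$ and any Lipschitz constant. Let $\psi\in C^1(\mathcal U)$ vanish at $P\in\mathcal U$, and suppose that
\[
|\pt\psi+\la_i(0)\px\psi|\ge c_0|\nabla\psi|>0\quad\text{at }P,\qquad i=1,\dots,n.
\]
Then $P$ has a neighborhood $\mathcal U'$ such that
\[
\|u-v\|_{L^\infty(\mathcal U')}\le C\|u-v\|_{L^\infty(\mathcal U\cap\{\psi>0\})}.
\]
\end{theorem}

\begin{theorem}[Backward estimates for the Cauchy problem]\label{T4}
Assume (H1)--(H3). There are $\delta,C>0$, independent of $T$, such that every $\delta$-solution $u$ on $(0,T)\times\R$ has the following properties.
\begin{enumerate}
\item[(i)] If $v$ is a Lipschitz solution with $|v|+T|\px v|\le\delta$, then
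\[
t\,\|u(t)-v(t)\|_{L^\infty}\le CT\,\|u(T)-v(T)\|_{L^\infty},\qquad 0<t\le T.
\]
\item[(ii)] If $u(T)$ is Lipschitz, then so is $u(t)$ for $0<t\le T$, and
\[
\Lip u(t)\le C\big(\Lip u(T)+1/t\big).
\]
\end{enumerate}
\end{theorem}

With $v$ constant, (i) excludes extinction in finite time, and any convergence to a constant in $L^\infty$ faster than $1/t$. Part (ii) says that the breakdown of a classical solution is permanent.

\begin{remark}
The theorems require no sign condition on wave interactions. They apply to the full Euler equations of a polytropic gas with any adiabatic exponent greater than one, near any state away from vacuum (with non-zero speeds in Theorems \ref{T1} and \ref{T2}). We do not treat large variation, fields that violate (H2), or the multiple eigenvalues allowed in \cite{LY2}.
\end{remark}

\subsection{Main ideas of proof and structure of paper}
Along a shock-free $i$-characteristic, the $i$-th component of $w=u-v$ is constant up to an error $\kappa\sup|w|$, where $\kappa$ is small with $\delta$. If the characteristic survives until it is observed, this bounds the component.

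Otherwise the characteristic is absorbed by a shock, and it lies between two surviving characteristics which end at the same point. These two have almost the same speed, so the funnel between them is thin. A characteristic that has stayed in a thin funnel for a time $t$ cannot have a relative speed much larger than the width divided by $t$. By genuine nonlinearity, this again bounds the component. Altogether $M=\sup_t t\|w(t)\|_{L^\infty}$ satisfies $M\le C\omega+C\kappa M$, and the error is absorbed.

Generalized characteristics, and the integration of a conservation law over a thin strip beside one of them, are due to Dafermos \cite{D77,D}. Estimating the distance between characteristics through transversal waves goes back to Glimm and Lax \cite{GL} and to Bressan and Colombo \cite{BC}. The point here is that all errors are proportional to $w$ itself, and not merely quadratic in the total variation.

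Section \ref{s2} develops these estimates. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{s3}, and Theorems \ref{T3} and \ref{T4} in Section \ref{s4}.

\section{Generalized characteristics of small solutions}\label{s2}
In this section (H1)--(H4) hold, and $u$ is a $\delta$-solution up to the boundary on $(0,T)\times(0,L)$. We extend $u$ by zero outside $(0,L)$ and take it right-continuous in $x$. By \eqref{eq}, $u$ is BV in $(t,x)$.

A small parameter $\kappa>0$ is chosen first, and then $\delta\le\kappa$ is chosen according to $\kappa$. In particular, we require $|\la_i(u)-\la_i(0)|\le\kappa$ for $|u|\le\delta$. Positive constants $c,C,C_0,\dots$ never depend on $\kappa$ or $\delta$. In this section they depend only on the system.

\subsection{Preliminaries}
Normalize $f(0)=0$, $\eta(0)=q(0)=0$ and $D\eta(0)=0$. Fix a family $i$. Let $\rho$ be a complete set of $i$-Riemann invariants, that is, a smooth map into $\R^{n-1}$ with $\ker D\rho=\R r_i$. For two states $u_0,u_1$ put
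\[
\Delta=u_1-u_0,\qquad \Delta\rho=\rho(u_1)-\rho(u_0),
\]
\[
X=f(u_1)-f(u_0)-\la_i(u_0)\Delta,\qquad Y=|X|+|\Delta\rho|.
\]

\begin{lemma}\label{alg}
For $|u_0|,|u_1|\le\delta$ we have
\begin{align*}
\text{GN:}\quad&Y\le C(|\Delta\rho|+|\Delta|^2),&&l_i(u_0)X\ge c|\Delta|^2-C|\Delta|Y;\\
\text{LD:}\quad&Y\le C|\Delta\rho|,&&|l_i(u_0)X|\le C|\Delta|Y.
\end{align*}
In both cases,
\begin{equation}\label{entflux}
\big|q(u_1)-q(u_0)-\la_i(u_0)(\eta(u_1)-\eta(u_0))\big|\le C\delta(Y+|\Delta|^2).
\end{equation}
\end{lemma}
\begin{proof}
Write $\Delta=\sigma r_i(u_0)+\Delta^\perp$ with $l_i(u_0)\Delta^\perp=0$. Then $|\Delta^\perp|\le C(|\Delta\rho|+|\Delta|^2)$. In the GN case $l_iD^2f(r_i,r_i)=1$, and Taylor's formula gives
\[
X=O(|\Delta^\perp|+|\Delta|^2),\qquad l_i(u_0)X=\tfrac12\sigma^2+O(|\Delta||\Delta^\perp|+|\Delta|^3).
\]
The first line follows.

In the LD case, $X$ vanishes when $u_1$ is on the integral curve of $r_i$ through $u_0$. The distance from $u_1$ to this curve is $O(|\Delta\rho|)$, and $l_i(u_0)D_{u_1}X=O(|\Delta|)$. This gives the second line.

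Finally, the expression in \eqref{entflux} is the integral of $D\eta\,(Df-\la_i(u_0))\Delta$ along the segment from $u_0$ to $u_1$. On this segment $D\eta=O(\delta)$ and $(Df-\la_i(u_0))\Delta=X+O(|\Delta|^2)$.
\end{proof}

We use two known results on strictly hyperbolic systems with GN or LD fields, for $L^1(\R)$ data of small variation.

\textbf{(F1)} \cite[Chapters 7--8]{B}. Front tracking approximations converge in $L^1$ to the trajectories of a semigroup. Their total variation is bounded by a constant times that of the data. At an interaction, the strength of each family, the non-physical one included, changes by at most a constant times the decrease of Glimm's potential $Q$, apart from cancellation. Initially, $Q$ is at most quadratic in the variation.

\textbf{(F2)} (Bressan and De Lellis \cite{BD}; see also \cite{BG}). Let a weak solution be continuous in time with values in $L^1(\R)$, and have sufficiently small variation at every time. If it satisfies the Liu condition at its points of approximate jump, then it is a semigroup trajectory. For the small jumps considered here, the Liu and Lax conditions are equivalent.

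\subsection{Solutions as limits of front tracking approximations}
Let $\mathcal D=-\pt\eta(u)-\px q(u)$, a finite signed measure on $(0,T)\times\R$. For a Lipschitz curve $\gamma$ on $[t_1,t_2]$ and $\e>0$, set
\[
S=\{t_1<t<t_2,\ \gamma(t)<x<\gamma(t)+\e\},
\]
\[
V(S)=\int_{t_1}^{t_2}\TV\big(\rho(u(t));(\gamma(t),\gamma(t)+\e)\big)\,dt.
\]

\begin{lemma}\label{trans}
For each small $\kappa$ there is $\delta>0$, independent of $T$ and $L$, such that
\[
V(S)\le\kappa\e+C_0\mathcal D(S)\qquad\text{whenever }|\dot\gamma-\la_i(0)|\le\kappa\ \text{a.e.}
\]
In the LD case the last term can be omitted.
\end{lemma}
\begin{proof}
Step 1. We embed $u$ in a solution of a Cauchy problem. Representing a source by a stationary field is a familiar device for balance laws; see \cite{AGG}.

Let $g_1(\chi)=e^{-1/\chi}$ for $\chi>0$, let $g_1(\chi)=0$ otherwise, and put $g_0(\chi)=g_1(-\chi)$. Let $\Lambda_0,\Lambda_1$ be constant diagonal $n\times n$ matrices whose $2n$ diagonal entries are distinct and larger than all $|\la_j|$. Consider
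\begin{equation}\label{aug}
\begin{gathered}
\pt\Big(u+\sum_{k=0,1}g_k(\chi)\Lambda_k^{-1}a^k\Big)+\px\Big(f(u)+\sum_{k=0,1}g_k(\chi)a^k\Big)=0,\\
\pt a^k+\Lambda_k\px a^k=0\quad(k=0,1),\qquad\pt\chi=0.
\end{gathered}
\end{equation}
For smooth solutions the first equation is $\pt u+\px f(u)+\sum_k g_k'(\chi)a^k\px\chi=0$. By (H4), the system is therefore strictly hyperbolic. Its eigenvalues are the $\la_j(u)$, zero, and the entries of the $\Lambda_k$. The new fields are LD. Across a wave of an original family, $a^k$ and $\chi$ are constant and $u$ follows the original wave curve.

Fix a small $\beta>0$. Define $a^0,a^1$ by their transport equations and
\[
g_1(\beta)a^0(t,0)=f(u(t,0+)),\qquad g_1(\beta)a^1(t,L)=f(u(t,L-)),
\]
where the right sides are extended by zero outside $(0,T)$. Choose $R>L$ so that $a^0,a^1$ vanish for $|x|\ge R-1$ and $0\le t\le T$. Let $\chi=-\beta$ on $(-R,0)$, $\chi=\beta$ on $(L,R)$, and $\chi=0$ elsewhere.

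The flux in \eqref{aug} is continuous across $x=0,L,\pm R$. Hence $(u,a^0,a^1,\chi)$ is a compactly supported weak solution, with variation at most
\[
\kappa'=C\big(\beta+\delta/g_1(\beta)\big).
\]
Its jumps on these four lines are stationary contacts. Any other jump is either a contact of some $a^k$ or a jump of $u$ alone. The latter satisfies the entropy inequality, hence the Lax condition. We can make $\kappa'$ as small as we wish by choosing $\beta$ and then $\delta$. By (F1) and (F2), our solution is a limit of front tracking approximations of \eqref{aug}. Denote their $u$-components by $u^\nu$ and their accuracies by $\e_\nu\to0$.

Step 2. Call a front \emph{transversal} if it does not belong to the original family $i$; this includes non-physical fronts. Its speed differs from $\dot\gamma$ by at least $c$.

For almost every $y$, no interaction lies on $\gamma+y$. Consider the total strength of the faster transversal fronts to the left of this curve and the slower ones to its right. This quantity decreases by $|\sigma|$ when a transversal front of size $\sigma$ crosses the curve. At an interaction it increases by at most $C$ times the decrease of $Q$. The total strength of the transversal fronts crossing $\gamma+y$ is thus at most $C\kappa'$. Integration over $0<y<\e$ gives
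\begin{equation}\label{cross}
\int_{t_1}^{t_2}\sum_{\text{transversal fronts in }S}|\sigma|\,dt\le C\kappa'\e.
\end{equation}

Step 3. Brackets denote jumps across a front of speed $\dot x$. Across an $i$-rarefaction front or an $i$-contact, $[\rho]=0$ and $\dot x[\eta]-[q]=O(\e_\nu|\sigma|)$. Across an $i$-shock, $[\rho]=O(|\sigma|^3)$ and, by (H3),
\[
\dot x[\eta]-[q]\ge c|\sigma|^3-C\e_\nu|\sigma|.
\]
Every front therefore satisfies
\[
|[\rho]|\le C_0\big(\dot x[\eta]-[q]\big)+C\e_\nu|\sigma|+C|\sigma|\mathbf 1_{\rm transversal}.
\]
Multiply by $\phi\in C_c^1(S)$ with $0\le\phi\le1$, sum over the fronts, and integrate in time. By \eqref{cross},
\[
\int\phi\,d|\px\rho(u^\nu)|\le C_0\iint\big(\eta(u^\nu)\pt\phi+q(u^\nu)\px\phi\big)\,dx\,dt+C\kappa'\e+o(1).
\]
Let $\nu\to\infty$, using lower semicontinuity on the left, and then let $\phi\uparrow\mathbf 1_S$. The claim follows when $C\kappa'\le\kappa$. In the LD case there are no $i$-shocks, and the entropy term is not needed.
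\end{proof}

\subsection{Estimates along characteristics}
An \emph{$i$-characteristic} is a Lipschitz curve such that $\dot\gamma(t)$ lies between the two values $\la_i(u(t,\gamma(t)\pm))$ for a.e.\ $t$. We use the following facts from \cite[Sections 10.2--10.3]{D}. They hold for small BV solutions with Lax admissible jumps, and so apply to the solution of \eqref{aug} just constructed.

\textbf{(F3)} Forward and backward $i$-characteristics issue from every point. The minimum and maximum of two $i$-characteristics are $i$-characteristics. For a.e.\ $t$, either $u(t,\cdot)$ is continuous at $\gamma(t)$, or $\gamma$ carries an $i$-shock or $i$-contact there, with speed $\dot\gamma(t)$. Among the backward characteristics from a point there is a minimal one, with $\dot\gamma=\la_i(u(t,\gamma-))$ a.e., and a maximal one, with $\dot\gamma=\la_i(u(t,\gamma+))$ a.e.

Call $\gamma$ \emph{regular} if $\dot\gamma=\la_i(u(t,\gamma-))=\la_i(u(t,\gamma+))$ a.e. In the LD case all characteristics are regular. In the GN case the minimal and maximal backward ones are regular, because the Lax inequalities are strict.

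For a regular $\gamma$, a \emph{regular time} means any time in the LD case. In the GN case it means a time $t$ at which $\gamma(t)\notin\{0,L\}$ and $u(t,\cdot)$ is continuous at $\gamma(t)$. Almost every time is regular.

Let $\Delta^\pm_\e(t)$, $X^\pm_\e(t)$, $Y^\pm_\e(t)$ be the quantities of Lemma \ref{alg} for
\[
u_0=u(t,\gamma(t)\pm),\qquad u_1=u(t,(\gamma(t)\pm\e)\mp).
\]

\begin{lemma}\label{strip}
If $\gamma$ is regular on $[t_1,t_2]$, then for every $\e>0$,
\[
V(S)+\int_{t_1}^{t_2}(Y_\e^++Y_\e^-)\,dt\le C\kappa\e.
\]
\end{lemma}
\begin{proof}
We treat the right strip and omit the indices; the left strip is handled in the same way. Since $\int|\Delta\rho|\,dt\le V(S)$, the LD case follows from Lemmas \ref{alg} and \ref{trans}.

In the GN case put $G=\int|\Delta|^2dt$, so that $\int Y\,dt\le C(V(S)+G)$. The extended function $u$ solves \eqref{eq} with sources of size $O(\delta)$ on the lines $x=0,L$. By (H4), $S$ meets these lines during a time $O(\e)$. Green's formula on $S$ therefore gives $|\int X\,dt|\le C\delta\e$. Multiplying by $l_i(0)=l_i(u_0)+O(\delta)$ and using Lemma \ref{alg}, we find
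\[
G\le C\delta\e+C\delta\int Y\,dt.
\]
Green's formula for $(\eta,q)$ and \eqref{entflux} give
\[
\mathcal D(S)\le C\delta\e+C\delta\Big(G+\int Y\,dt\Big).
\]
With Lemma \ref{trans} we obtain $V(S)+G\le C\kappa\e+C\delta(V(S)+G)$, and the result follows.
\end{proof}

Now let $v$ be a Lipschitz solution on the rectangle, with $|v|\le\delta$ and $|\px v|\le K$. Extend it continuously, constant in $x$ on each side of $(0,L)$. Set
\[
w=(u-v)\mathbf 1_{(0,L)},\qquad F=(f(u)-f(v))\mathbf 1_{(0,L)},\qquad w_i=l_i(v)\cdot w.
\]
Then $\pt w+\px F=0$, apart from the sources $F(t,0+)$ on $x=0$ and $-F(t,L-)$ on $x=L$.

\begin{lemma}\label{transport}
Let $\gamma$ be a regular $i$-characteristic on $[t_1,t_2]$. There are non-negative measures $\nu,\mu$ on $[t_1,t_2]$, depending only on $u$ and $\gamma$, with
\[
\|\nu\|\le C\kappa,\qquad\|\mu\|\le C,
\]
and with the following property.

Let $p>0$ be continuous on $[a,b]\subset[t_1,t_2]$. Suppose that $|w|\le Mp(t)$ in a strip $\{a\le t\le b,\ |x-\gamma(t)|<r\}$. Suppose also that the inner traces of $w$ on the parts of $x=0,L$ in this strip are at most $\omega p(t)$ a.e. Then
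\begin{equation}\label{tr}
\pm\big[w_i(b,\gamma(b)\pm)-w_i(a,\gamma(a)\pm)\big]\le\mathcal E:=C\int_{[a,b]}p\,(M\,d\nu+MK\,dt+\omega\,d\mu).
\end{equation}
In the LD case both brackets are at most $\mathcal E$ in absolute value. If $\gamma$ stays in $(0,L)$, then $\mu=0$ and
\begin{equation}\label{tvg}
|u(b,\gamma(b))-u(a,\gamma(a))|\le\nu([a,b]).
\end{equation}
\end{lemma}
\begin{proof}
Let $J_\e$ be the set of times at which $\gamma$ is within $\e$ of $\{0,L\}$. By (H4), $|J_\e|\le C\e$. Along a sequence $\e\to0$, let $\mu$ and $\nu$ be weak limits of
\[
\e^{-1}\mathbf 1_{J_\e}\,dt\qquad\text{and}\qquad\e^{-1}(Y_\e^++Y_\e^-+\delta\mathbf 1_{J_\e})\,dt.
\]
The bound on $\nu$ comes from Lemma \ref{strip}.

Let $\bar w(t)$ be the mean of $w(t)$ on $(\gamma(t),\gamma(t)+\e)$. Put $v_0=v(t,\gamma(t))$, $v_1=v(t,\gamma(t)+\e)$, $l=l_i(v_0)$ and $N=Mp(t)$. Then $|\dot l|\le CK$.

Suppose that $t\notin J_\e$ and $\gamma(t)\in(0,L)$. Then
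\[
\e\,\frac{d\bar w}{dt}=-X^+_\e+\big(f(v_1)-f(v_0)-\dot\gamma(v_1-v_0)\big).
\]
Since $\dot\gamma=\la_i(v_0)+O(N)$, the product of $l$ with the last term is $O((N+K\e)K\e)$. Also $l=l_i(u_0)+O(N)$ and $|\Delta_\e^+|\le2N+K\e$. Lemma \ref{alg} yields
\[
\frac d{dt}(l\cdot\bar w)\le C(N+K\e)\Big(\frac{Y^+_\e}\e+K\Big).
\]
In the LD case this bound holds for the absolute value.

If $t\notin J_\e$ and $\gamma(t)\notin(0,L)$, then $\bar w=0$. If $t\in J_\e$, we use $l\cdot(F-\dot\gamma w)=O(\delta N)$ at both ends of the interval and include the source. This gives
\[
\Big|\frac d{dt}(l\cdot\bar w)\Big|\le\frac C\e(\delta N+\omega p)+CKN.
\]
Integrating over $[a,b]$ and letting $\e\to0$ proves \eqref{tr} with the upper sign. For the mean over the left strip, $-X_\e^+$ is replaced by $+X^-_\e$, which gives the lower sign. Finally, inside $(0,L)$ the mean of $u$ over the right strip has derivative $-X^+_\e/\e$. This proves \eqref{tvg}.
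\end{proof}

Thus, between two regular times, $w_i(t,\gamma(t))$ changes by at most $\mathcal E$. If only one of $a,b$ is regular, the value of $|w_i|$ there is at most $\mathcal E$ plus the larger one-sided value of $|w_i|$ at the other end.

\begin{lemma}\label{dist}
Let $\alpha\le\beta$ be regular $i$-characteristics on $[a,b]$, and let $Z=\max(\beta-\alpha)$. Let $l(t)$ be measurable with $|l-l_i(0)|\le C\delta$. Then
\begin{equation}\label{width}
\dot\beta-\dot\alpha=k(t)\,l(t)\cdot\big(u(t,\beta)-u(t,\alpha)\big)+e(t),\qquad\int_a^b|e|\,dt\le C\kappa Z,
\end{equation}
where $k=0$ in the LD case and $\frac12\le k\le2$ in the GN case. If $K(b-a)\le\kappa$, the same holds with $l\cdot(u(t,\beta)-u(t,\alpha))$ replaced by $w_i(t,\beta)-w_i(t,\alpha)$.
\end{lemma}
\begin{proof}
In the coordinates $(l\cdot u,\rho(u))$, the derivative of $\la_i$ with respect to the first coordinate is $(D\la_i\cdot r_i)/(l\cdot r_i)$. The mean value theorem gives the identity with
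\[
|e|\le C|\rho(u(t,\beta))-\rho(u(t,\alpha))|.
\]
Now apply Lemma \ref{strip} to $\alpha$ with $\e=2Z$.

For the last assertion take $l=l_i(v(t,\alpha))$. The two expressions differ by $O(KZ)$ unless $[\alpha,\beta]$ contains $0$ or $L$. That happens during a time $O(Z)$, and the difference is then $O(\delta)$.
\end{proof}

The next lemma is a form of Oleinik's inequality relative to $v$.

\begin{lemma}\label{ole}
Let the $i$-th field be GN, let $Kh\le\kappa$, and let $|w|\le N$ for $s-h\le t\le s$. Let $y<\bar y$ be continuity points of $u(s,\cdot)$ whose backward $i$-characteristics stay in $(0,L)$ during this time. Then
\[
w_i(s,\bar y)-w_i(s,y)\le C\Big(\frac{\bar y-y}h+\kappa N\Big).
\]
\end{lemma}
\begin{proof}
Let $d$ be the left side, and let $\alpha\le\beta$ be the minimal backward characteristics from the two points. By Lemma \ref{transport}, $w_i(t,\beta)-w_i(t,\alpha)\ge d-C_1\kappa N$ a.e. If $d\ge2C_1\kappa N$, Lemma \ref{dist} gives
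\[
0\le(\beta-\alpha)(t)\le\bar y-y-\tfrac14d\,(s-t)+C\kappa Z.
\]
It follows that $Z\le2(\bar y-y)$. Now take $t=s-h$.
\end{proof}

\subsection{The backward estimate}
\begin{proposition}\label{key}
Let $0\le t_0<s<t_2\le T$, with $K(t_2-t_0)\le\kappa$. Let $y\in(0,L)$ be a continuity point of $u(s,\cdot)$. For $M>0$ put
\[
\mathcal C=\Big\{\tfrac12(t_0+s)\le t\le t_2,\ \ |x-y-\la_i(0)(t-s)|<\kappa|t-s|+2M\Big\}.
\]
Assume that $(t-t_0)|w|\le M$ on $\mathcal C$. Assume also that $(t-t_0)|w|\le\omega$ on $\mathcal C\cap\{t=t_2\}$, and a.e.\ for the inner traces on $\mathcal C\cap\{x=0,L\}$. Then
\[
(s-t_0)|w_i(s,y)|\le C(\omega+\kappa M).
\]
\end{proposition}
\begin{proof}
Shift time so that $t_0=0$, and put $R=\omega+\kappa M$.

Step 1. Let $\gamma$ be regular on $[a,t_2]$, with $a\ge s/2$, and suppose that $\{|x-\gamma(t)|<M\}\subset\mathcal C$. Lemma \ref{transport} with $p=1/t$ gives a measure $\pi$ of mass at most $CR$ such that
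\begin{equation}\label{surv}
|w_i(t,\gamma(t))|\le\frac{C\omega}{t_2}+\int_{[t,t_2]}\frac{d\pi(\tau)}\tau
\end{equation}
at regular times. In the LD case, a forward characteristic from $(s,y)$ now proves the proposition. In the GN case we use the following consequence of Fubini's theorem:
\begin{equation}\label{int}
\int_a^{t_2}|w_i(t,\gamma(t))|\,dt\le CR.
\end{equation}

Step 2. Let $\gamma$ be the minimal backward characteristic from $(s,y)$. Continue it forward to a characteristic $\xi$ on $[s/2,t_2]$. Let $\alpha$ and $\beta$ be the minimal and maximal backward characteristics from $(t_2,\xi(t_2))$. Then $\alpha\le\xi\le\beta$.

Let $[a,t_2]\subset[s/2,t_2]$ be the largest interval on which $\beta-\alpha\le M$. On it, \eqref{int} applies to both $\alpha$ and $\beta$. Since the two curves meet at $t_2$, Lemma \ref{dist} gives $Z\le CR+C\kappa Z$ for $Z=\max_{[a,t_2]}(\beta-\alpha)$. Hence $Z\le C_1R$.

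If $C_1R\ge M$, the proposition follows from the hypothesis $s|w(s,y)|\le M$. Otherwise $Z<M$, which forces $a=s/2$.

Step 3. On $[s/2,s]$ we now have $0\le\gamma-\alpha\le C_1R$. By Lemma \ref{transport} and \eqref{surv}, a.e.\ on this interval,
\[
w_i(t,\gamma)=w_i(s,y)+O(R/s),\qquad w_i(t,\alpha)=O(R/s).
\]
Apply Lemma \ref{dist} to $\alpha\le\gamma$ and integrate over $[s/2,s]$. Since $k\ge\frac12$, we obtain $s|w_i(s,y)|\le CR$.
\end{proof}

\begin{remark}\label{loc}
These results also apply to $\delta$-solutions without assumptions on traces, and without (H4). A fixed change of frame $x\mapsto x-\sigma t$ ensures (H4). On a time interval of length $h$ we have
\[
\int\TV_t u(\cdot,x)\,dx\le C\delta h.
\]
Every point therefore lies in arbitrarily small rectangles on which $u$ is a $C\delta$-solution up to the boundary. On the whole line there are arbitrarily wide rectangles of this kind. We always choose the rectangle so that its sides avoid the curves and cones in use.
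\end{remark}

\section{Local exact boundary observability}\label{s3}
In this section constants may also depend on $T$, $L$ and $B$. We take $\delta T\le\kappa$ and put
\[
M=\sup_{0<t\le T}t\|w(t)\|_{L^\infty}.
\]
Then $M\le2\delta T$, and we may assume that $M>0$.

\subsection{Two-sided observation---proof of Theorem \ref{T1}}
Theorem \ref{T1} is contained in the next lemma. Its weighted form will be needed for Theorem \ref{T2}.

\begin{lemma}\label{two}
Under the assumptions of Theorem \ref{T1}, let
\[
\omega_*=\esssup_{0<t<T}\ t\big(|w(t,0+)|+|w(t,L-)|\big).
\]
Then $M\le C\omega_*$, and $\|w(t)\|_{L^2}^2\le C\delta M$ for $0\le t\le T$.
\end{lemma}
\begin{proof}
Step 1. By \eqref{time2}, we can fix $s_0>0$ such that, for small $\kappa$,
\[
(|\la_i(0)|-\kappa)(T-s_0)>L+2M\qquad\text{for all }i.
\]
Let $s\le s_0$, and apply Proposition \ref{key} with $t_0=0$ and $t_2=T$. The top of $\mathcal C$ lies outside $[0,L]$, where $w=0$. Thus
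\[
s\|w(s)\|_{L^\infty}\le C(\omega_*+\kappa M).
\]

Step 2. For $s>s_0$, follow a regular backward characteristic from a continuity point to time $s_0$. Lemma \ref{transport} with $p=1/s_0$ gives
\[
\|w(s)\|_{L^\infty}\le C\|w(s_0)\|_{L^\infty}+C(\omega_*+\kappa M).
\]
Hence $M\le C\omega_*+C\kappa M$. The first assertion follows for small $\kappa$.

Step 3. Put $N(t)=\min(2\delta,M/t)$. Then $|w|\le N(t)$ and $\int_0^\infty N^2dt=4\delta M$. The relative entropy
\[
\eta(u|v)=\eta(u)-\eta(v)-D\eta(v)w
\]
is comparable to $|w|^2$. Inside the rectangle it satisfies \cite[Chapter 5]{D}
\[
\pt\eta(u|v)+\px q(u|v)=-\mathcal D+O(K|w|^2),\qquad q(u|v)=O(|w|^2).
\]
By the BV chain rule, $\mathcal D$ is concentrated there on the jumps of $u$, with density $O(|[u]|^3)$ with respect to time. Since $[u]=[w]$, its mass is at most $C\delta\int N^2dt$. Integration over $(t,T)\times(0,L)$ gives
\[
\|w(t)\|^2_{L^2}\le CN(T)^2+C\int_0^TN^2d\tau\le C\delta M.\qedhere
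\]
\end{proof}

\subsection{One-sided observation---proof of Theorem \ref{T2}}
Let $\omega$ be as in Theorem \ref{T2}, and put $R=\omega+\kappa M$. We reduce the theorem to an estimate of the trace that is not fully observed.

\begin{lemma}\label{one}
For each small $\theta>0$ there is $C_\theta$ such that, for $\kappa$ small enough,
\[
s|w(s,L-)|\le C\theta M+C_\theta R\qquad\text{for a.e. }s\in(0,T),
\]
where $C$ is independent of $\theta$.
\end{lemma}

Since \eqref{time1} implies \eqref{time2}, Lemmas \ref{two} and \ref{one} give $M\le C\theta M+C_\theta(\omega+\kappa M)$, with new constants. Choosing $\theta$ and then $\kappa$, we get $M\le C\omega$. The $L^2$ bound of Lemma \ref{two} then completes the proof of Theorem \ref{T2}.

\begin{proof}[Proof of Lemma \ref{one}]
For small $\delta$,
\[
|DB(0)w(t,L-)|\le\omega+\kappa|w(t,L-)|\quad\text{a.e.}
\]
If $E$ is any of the spaces in \eqref{rank}, then
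\begin{equation}\label{lin}
|z|\le C|DB(0)z|+C\sum_{r_i(0)\notin E}|l_i(0)z|,\qquad z\in\R^n.
\end{equation}
We also use $w_i=l_i(0)w+O(\delta|w|)$. Fix $t_*$ with
\[
\frac L{\la_{m+1}(0)}<t_*<T-\frac L{|\la_m(0)|}.
\]

Step 1. Let $s\ge t_*$ and $i>m$. A regular backward $i$-characteristic from a point near $(s,L)$ crosses $x=0$ at a time bounded away from zero. Lemma \ref{transport} gives $|w_i(s,L-)|\le CR$. Now \eqref{lin} with $E=E^-$ proves the claim.

Step 2. From now on $s<t_*$. Put
\[
N=M/s,\qquad\ell=\theta M,\qquad h=\theta^2s.
\]
If $N>\theta^3$, then $s|w|\le2\delta s\le2\theta^{-3}\kappa M$, and we are done. So assume $N\le\theta^3$. Then $M\le\theta h$ and $\ell\le\theta^2h$. Also $|w|\le2N$ for $t\ge s/2$.

We call a quantity \emph{negligible} if its modulus is at most $C\theta N+C_\theta R/s$. We must show that $w(s,L-)$ is negligible. Note that $\omega$ and $\kappa N$ are negligible.

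If $i\le m$ is LD and $|t-s|\le2\ell$, a forward $i$-characteristic from a point near $(t,L)$ crosses $x=0$ before time $T$. By Lemma \ref{transport}, $w_i(t,L-)$ is negligible.

Step 3. Let $i\le m$ be GN, and let $J\subset[s-2\ell,s+2\ell]$ be an interval of length $\ell$. Follow the two $i$-characteristics \emph{of $v$} from the ends of $J\times\{L\}$ until time $s+h$. They bound a region of width $O(\ell)$, whose top is at distance at least $ch$ from $x=L$.

At continuity points of the top, apply Proposition \ref{key} with $s+h$ in place of $s$, with $t_0=s+h-c_1h$ for a small constant $c_1$, and with $t_2=T$. Since $M\le\theta h$, the cone avoids $x=L$. By the choice of $t_*$, it ends in $x<0$. Hence $|w_i|\le CR/h$ on the top.

In the region we have
\[
\pt w_i+\px(l_i(v)F)=O(KN),\qquad l_i(v)F=\la_i(v)w_i+O(N^2).
\]
The flux through its two curved sides is therefore $O(N^2h)$. Green's formula gives
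\[
\Big|\frac1\ell\int_Jw_i(t,L-)\,dt\Big|\le C\Big(\frac Rh+\frac{N^2h}\ell+\kappa N\Big).
\]
Since $N^2h/\ell=\theta N$, this mean is negligible. Combining this with Step 2, and applying \eqref{lin} with $E=E^+$, we find that the mean of the whole vector $w(\cdot,L-)$ over every such $J$ is negligible.

Step 4. Let $i>m$ be GN. Put $\ell'=\la_i(0)\ell$ and $t=s-2\ell$. Lines of speed $\la_i(0)$ carry any interval $I\subset(L-4\ell',L)$ of length $\ell'$ at time $t$ onto an interval $J$ as in Step 3. The flux of $l_i(0)w$ across these lines is $O(\delta N)$, and they are followed for a time $O(\ell)$. Thus the mean of $w_i(t,\cdot)$ over $I$ is negligible.

Lemma \ref{ole}, used on a time interval of length $cs$, gives
\[
w_i(t,\bar y)-w_i(t,y)\le C(\ell/s+\kappa N)=C(\theta+\kappa)N
\]
for continuity points $L-4\ell'<y<\bar y<L$. Let $x\in(L-3\ell',L-\ell')$. Comparison with the mean over $(x-\ell',x)$ bounds $w_i(t,x)$ from above. Comparison with the mean over $(x,x+\ell')$ bounds it from below. Hence $w_i(t,x)$ is negligible.

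A regular backward $i$-characteristic from a point near $(s,L)$ lies in $(L-3\ell',L-\ell')$ at time $t$. By Lemma \ref{transport}, $w_i(s,L-)$ is negligible.

Step 5. We have bounded $w_i(s,L-)$ for the LD families with $i\le m$ and for the GN families with $i>m$. Inequality \eqref{lin} with $E=E^-_{\rm GN}\oplus E^+_{\rm LD}$ bounds the remaining components.
\end{proof}

\subsection{Sharpness}\label{s:sharp}
The time in \eqref{time2} is optimal for every system. If $T$ is strictly below this threshold, a small smooth simple wave of the family with the least $|\la_i(0)|$ can avoid both boundaries. For the other assertions take $v=0$ and the system
\[
\pt u_1+\px\big(-u_1+\tfrac12u_1^2\big)=0,\qquad\pt u_2+\px u_2=0.
\]
Fix a small $a>0$, put $y=x+t-L/2$, and let $\ell\to0$, with $\tau=\ell/a$.

(a) Let $u_2=0$. Let $u_1=(y-\ell\sgn y)/(t+\tau)$ for $|y|<\ell$, and $u_1=0$ elsewhere. This is an entropy solution with
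\[
\omega\le C\ell,\qquad\|u(\tau)\|_{L^\infty}=a/2,\qquad\|u(0)\|^2_{L^2}=\tfrac23a^2\ell.
\]
So in \eqref{obs} the weight $t$ cannot be replaced by a function whose ratio to $t$ is unbounded near zero. The square cannot be replaced by a smaller power.

(b) Let $B(u)=u_1-u_2$. Then $DB$ is injective on the first two spaces in \eqref{rank}, but not on the third. Impose $B(u)=0$ at $x=L$. Start with $u_1=0$, and with $u_2$ a rectangular pulse of height $a$ and width $\ell$ at $x=L/2$. The pulse is reflected into the first equation, where it decays to height $O(\sqrt{a\ell})$ before it reaches $x=0$. Thus $\omega\to0$, while $\|u(L/4)\|_{L^\infty}=a$. Inequality \eqref{obs} fails.

(c) Let $u_2=0$. Let $u_1=-a\sgn y$ for $|y|<a(\tau-t)/2$, and $u_1=0$ elsewhere. This weak solution vanishes for $t\ge\tau$ and never touches the boundary. The entropy condition is therefore essential, even for the backward statements.

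\section{Unique continuation and backward regularity}\label{s4}
\subsection{Non-characteristic curves---proof of Theorem \ref{T3}}
Constants may now depend on $c_0$. Take $P=0$ and $|\nabla\psi(0)|=1$. By Remark \ref{loc}, we may work in a ball $\mathcal B$ about the origin, contained in a rectangle on which Section \ref{s2} applies and whose height is at most $\kappa/K$. Let $\omega$ be the supremum of $|w|$ on $\mathcal B\cap\{\psi>0\}$.

Step 1. Put
\[
\varphi(Q)=\nabla\psi(0)\cdot Q-\theta|Q|+h.
\]
Fix $\theta\in(0,1)$ small in terms of $c_0$. Then, along curves whose speed is within $\kappa$ of $\la_i(0)$, the function $\varphi$ is monotone at rate at least $c_0/2$, in a direction depending only on $i$.

Shrink $\mathcal B$ so that $|\psi(Q)-\nabla\psi(0)\cdot Q|\le\theta|Q|/2$ on it. In $\mathcal B$ we then have
\[
\{\varphi>h\}\subset\{\psi>0\},\qquad\{\varphi>0,\ \psi\le0\}\subset\{|Q|<2h/\theta\}.
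\]
For $h>0$ small enough, all curves and cones below stay in $\mathcal B$. Define
\[
M=\sup_{\mathcal B}\ \min(\varphi_+,h)\,|w|.
\]
It suffices to prove $M\le Ch\omega$, since we can then take $\mathcal U'=\mathcal B\cap\{\varphi>h/2\}$.

Suppose that $M>2h\omega$. Then there is a point $Q=(s,y)$, with $u(s,\cdot)$ continuous at $y$, such that
\[
\psi(Q)\le0,\qquad0<\varphi(Q)\le h,\qquad\varphi(Q)|w(Q)|\ge M/2.
\]
In particular, $M\le4\delta\varphi(Q)$.

Step 2. Suppose that $\varphi$ increases backward along $i$-characteristics. Follow a regular backward one from $Q$ for a time $2h/c_0$. It ends in $\{\varphi>h\}$, and $|w|\le2M/\varphi(Q)$ near it. Lemma \ref{transport} gives
\begin{equation}\label{hol}
\varphi(Q)|w_i(Q)|\le C(h\omega+\kappa M).
\end{equation}

Step 3. Suppose that $\varphi$ increases forward. Take $t_0=s-c_1\varphi(Q)$ with $c_1$ small, and $t_2=s+2h/c_0$. Consider the cone of Proposition \ref{key} with a parameter $M'\le\varphi(Q)/16$ in place of $M$. Since $\varphi$ is $2$-Lipschitz, on this cone
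\[
\varphi\ge\tfrac12\varphi(Q)+\tfrac12c_0(t-s)_+ .
\]
Hence $\min(\varphi,h)\ge c_2(t-t_0)$ on the cone, and $\varphi>h$ on its top. We may take $M'=M/c_2$, because $M\le4\delta\varphi(Q)$. Proposition \ref{key} gives \eqref{hol} again.

Summing \eqref{hol} over $i$, we obtain $M\le Ch\omega+C\kappa M$. This proves the theorem. \qed

\subsection{The Cauchy problem---proof of Theorem \ref{T4}}
We use Remark \ref{loc} throughout, and constants depend only on the system. For (i), apply Proposition \ref{key} with
\[
t_0=0,\qquad t_2=T,\qquad M=\sup_tt\|w(t)\|_{L^\infty},\qquad\omega=T\|w(T)\|_{L^\infty}.
\]
It gives $M\le C\omega+C\kappa M$, as required.

For (ii) there need not be a Lipschitz solution to compare with, so we compare neighboring characteristics. Define
\[
\Omega(t,Z)=\sup_{|x-\bar x|\le Z}|u(t,\bar x)-u(t,x)|,\qquad
d_{\alpha\beta}(t)=l_i(u(t,\alpha))\cdot\big(u(t,\beta)-u(t,\alpha)\big).
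\]
The function $\Omega$ is subadditive in $Z$, and the supremum may be restricted to continuity points. Below, a regular time is one that is regular for all the curves concerned.

\begin{lemma}\label{pair}
Let $\alpha\le\beta\le\alpha+Z$ be regular $i$-characteristics on $[a,b]$. Suppose that $\Omega(t,Z)\le p(t)$, where $p>0$ is continuous. There is a measure $\nu$ of mass at most $C\kappa$ such that, for regular times $t<\bar t$,
\[
|d_{\alpha\beta}(\bar t)-d_{\alpha\beta}(t)|\le\int_{[t,\bar t]}p\,d\nu.
\]
\end{lemma}
\begin{proof}
Partition $[t,\bar t]$ by regular times $t_k$, with gaps at most $Z$, so that $p$ varies by a factor at most two on each piece $I_k=[t_k,t_{k+1}]$. Put $c_k=u(t_k,\alpha(t_k))$.

By \eqref{eq}, the mean of $u$ over the fixed interval $(\alpha(t_k),\alpha(t_k)+Z)$ has time derivative $O(p/Z)$. Subadditivity then gives $|u-c_k|\le Cp$ for times in $I_k$, within distance $2Z$ of $\alpha$.

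Apply Lemma \ref{transport} on $I_k$ to both curves, with the constant solution $v=c_k$. Its measures $\nu_\alpha,\nu_\beta$ do not depend on $v$. The increment of $l_i(c_k)\cdot(u(\cdot,\beta)-u(\cdot,\alpha))$ over $I_k$ is thus at most $C\int_{I_k}p\,d(\nu_\alpha+\nu_\beta)$ in modulus. By \eqref{tvg}, replacing $l_i(c_k)$ by $l_i(c_{k+1})$ at time $t_{k+1}$ costs at most $C\int_{I_k}p\,d\nu_\alpha$. Now sum over $k$, noting that each time belongs to at most two pieces.
\end{proof}

\begin{lemma}\label{pair2}
Let $\alpha\le\beta$ be regular $i$-characteristics on $[s-h,b]$, where $s\le b$ is a regular time and $u(b)$ is Lipschitz. Let $z,p_0>0$. If $\beta(s)-\alpha(s)\le z$ and $\Omega(t,2z)\le p_0$ on $[s-h,b]$, then
\[
|d_{\alpha\beta}(s)|\le C\big(z/h+z\Lip u(b)+\kappa p_0\big).
\]
\end{lemma}
\begin{proof}
Let $J$ be the largest interval containing $s$ on which $\beta-\alpha\le2z$. By Lemma \ref{pair}, $|d_{\alpha\beta}-d_{\alpha\beta}(s)|\le C_1\kappa p_0$ at regular times of $J$. We may assume that $|d_{\alpha\beta}(s)|>2C_1\kappa p_0$. Then $d_{\alpha\beta}$ has a fixed sign on $J$, and its modulus is at least $|d_{\alpha\beta}(s)|/2$. In \eqref{width} we have $\int_J|e|\,dt<z$.

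Suppose that the field is GN and the sign is positive. Then $\beta-\alpha$ cannot reach $2z$ backward in time, so $J\supset[s-h,s]$. Integrating \eqref{width} and using $\beta\ge\alpha$ gives $d_{\alpha\beta}(s)\le Cz/h$.

In all other cases, $\beta-\alpha$ cannot reach $2z$ forward in time, so $b\in J$. The time $b$ is regular, and $|d_{\alpha\beta}(b)|\le Cz\Lip u(b)$.
\end{proof}

\begin{lemma}\label{short}
For each $A\ge1$ there is $\delta>0$ with the following property. If $0\le t_0<t_2\le T$ and $\Lip u(t_2)\le A/(t_2-t_0)$, then
\[
\Lip u(t)\le\frac{CA}{t-t_0},\qquad t_0<t\le t_2.
\]
\end{lemma}
\begin{proof}
Rescale so that $t_0=0$ and $t_2=1$. Let $M_*=C_*A$, where $C_*\ge1$ will be fixed at the end. We prove that
\begin{equation}\label{ind}
t\,\Omega(t,Z)\le M_*Z,\qquad0<t\le1,
\end{equation}
for all $Z>0$. This is clear for $Z\ge1$. It suffices to assume it for $Z$ and deduce it for $z=Z/6$. We take $\kappa M_*$ smaller than a constant depending only on the system. All constants $C$ below are then independent of $M_*$.

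Fix $s<1$ and continuity points $y<\bar y\le y+z$ of $u(s,\cdot)$. On $[s/2,1]$ we have $\Omega(t,Z)\le p_0:=2M_*Z/s$, and $\kappa p_0\le z/s$. We claim that, for each $i$,
\begin{equation}\label{claim}
\big|l_i(u(s,y))\cdot(u(s,\bar y)-u(s,y))\big|\le CAz/s.
\end{equation}
For an LD field, apply Lemma \ref{pair2} to ordered characteristics through the two points. So let the field be GN.

Step 1. Let $\gamma\le\bar\gamma$ be the minimal backward characteristics from the two points. Continue them forward to ordered characteristics $\xi\le\bar\xi$. Let $\alpha,\beta$ be the minimal and maximal backward characteristics from $(1,\xi(1))$. Then $\alpha\le\xi\le\beta$.

The time $1$ is regular, and $d_{\alpha\beta}(1)=0$. Let $[a,1]\subset[s/2,1]$ be the largest interval on which $\beta-\alpha\le Z$. Lemma \ref{pair} with $p=M_*Z/t$ and Fubini's theorem give
\[
\int_a^1|d_{\alpha\beta}|\,dt\le C\kappa M_*Z.
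\]
By Lemma \ref{dist}, $\beta-\alpha\le C\kappa M_*Z\le z$ on $[a,1]$. Hence $a=s/2$.

Step 2. On $[s/2,s]$ we therefore have $0\le\gamma-\alpha\le z$. By Lemma \ref{pair}, $d_{\alpha\gamma}$ varies by at most $Cz/s$ over the regular times of this interval. Integration of \eqref{width} shows that $|d_{\alpha\gamma}|\le Cz/s$ at these times.

Let $\bar\alpha$ be the minimal backward characteristic from $(1,\bar\xi(1))$. The same bound holds for $d_{\bar\alpha\bar\gamma}$, and $\alpha\le\bar\alpha\le\bar\gamma$.

Step 3. Choose a regular time $t\in(3s/4,s)$ so close to $s$ that $\bar\gamma-\gamma\le2z$ on $[t,s]$. At time $t$, the four curves $\alpha,\gamma,\bar\alpha,\bar\gamma$ lie in an interval of length $3z$. Lemma \ref{pair2}, with $3z$ in place of $z$ and $h=s/4$, gives $|d_{\alpha\bar\alpha}(t)|\le CAz/s$. The values of $l_i$ at the four states differ by $O(\delta)$. Hence, at time $t$,
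\[
|d_{\gamma\bar\gamma}|\le|d_{\alpha\bar\alpha}|+|d_{\alpha\gamma}|+|d_{\bar\alpha\bar\gamma}|+C\delta p_0\le CAz/s.
\]
Lemma \ref{pair} on $[t,s]$ now proves \eqref{claim}.

Summing over $i$, we get $s\,\Omega(s,z)\le C_2Az$ with $C_2\ge1$ independent of $M_*$. Take $C_*=C_2$, and then choose $\kappa$ and $\delta$. This proves \eqref{ind} for $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}(ii)]
Put $K=\Lip u(T)$. Let $t_0$ be the infimum of the times $\tau$ such that $\Lip u(t)$ is bounded on $[\tau,T]$. Lemma \ref{short} with $A=1$ shows that $t_0<T$.

Step 1. Fix $t_1\in(t_0,T)$. On $[t_1,T]$ the solution is Lipschitz, so all characteristics and all times are regular. Let $s\in(t_1,T]$. Apply Lemma \ref{pair2} to each family, with $h=(s-t_1)/2$ and $b=T$, and divide by $z$. We obtain
\[
\Lip u(s)\le C\Big(K+\frac1{s-t_1}\Big)+C\kappa\sup_{s-h\le t\le T}\Lip u(t).
\]
The supremum $M$ of $\Lip u(t)/(K+(t-t_1)^{-1})$ over $(t_1,T]$ is finite, and it satisfies $M\le C+2C\kappa M$. Absorbing the last term and letting $t_1\downarrow t_0$, we find
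\begin{equation}\label{apr}
\Lip u(s)\le C_3\Big(K+\frac1{s-t_0}\Big),\qquad t_0<s\le T.
\end{equation}
Here $C_3\ge1$ depends only on the system.

Step 2. Take $\delta$ small enough for Lemma \ref{short} with $A=4C_3$. Suppose that $t_0>0$. Choose $0<\e<\min(t_0,T-t_0)$ with $K\e\le1$. By \eqref{apr},
\[
\Lip u(t_0+\e)\le\frac{2C_3}\e=\frac A{2\e}.
\]
Lemma \ref{short} on $[t_0-\e,t_0+\e]$ then bounds $\Lip u(t)$ on $[t_0-\e/2,t_0+\e]$. This contradicts the definition of $t_0$. Hence $t_0=0$, and \eqref{apr} is the required estimate.
\end{proof}

\end{document}
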